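\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\def\eq#1{Eq.~\eqref{eq:#1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfell}{\boldsymbol{\ell}}
\newcommand{\bfalpha}{\boldsymbol{\alpha}}
\newcommand{\bfSigma}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\sgn}{sgn}

\title{Zero pivots, residuals, and the hemiplex Cholesky factorization:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

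\begin{document}
\maketitle

\begin{abstract}
Every real symmetric matrix $\bfA$ has a Cholesky factor $\bfL$ over the hemiplex numbers of Edelman and Holy. For the factor determined by the signs of the pivots, their main theorem says that two triangular substitutions solve $\bfA\bfx=\bfb$, up to one parameter for each zero pivot and a correction $\Delta\bfb$ confined to those pivots. We deduce this theorem from the single identity $\bfL(\bfL^*\bfx+2\nu\,\Delta\bfb)=\bfA\bfx-\Delta\bfb$. The proof uses no auxiliary constraint system, no least-squares step, and no separate treatment of singular matrices. It shows that the substitutions produce exactly the vectors whose residual vanishes away from the zero pivots. All statements are in exact arithmetic.
\end{abstract}

\section{Introduction}

When a real symmetric system
\begin{equation}
\bfA\bfx=\bfb
\end{equation}
is solved by elimination in a fixed order, the algebraic obstacle is a zero pivot. A negative pivot can be absorbed into a diagonal matrix of signs (see, e.g., \cite{KV}). A zero pivot is usually met with interchanges and $2\times2$ blocks \cite{BK}, or by postponing its elimination \cite{DR}. For singular matrices, the pivots that have been set aside also serve to compute the null space \cite{FG,SR}.

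Edelman and Holy \cite{EH} enlarge the number system instead. Over their hemiplex numbers, generated by two symbols $\mu$ and $\nu$, elimination never breaks down and gives $\bfA=\bfL\bfL^*$. The difficulty moves to the solution phase, because $\bfL\bfy=\bfb$ has many solutions, and for most of them $\bfL^*\bfx=\bfy$ has no real solution. Their main theorem \cite[Theorem~5.1]{EH} states that one may solve just the $\mu$-component of the second system. The solution then has the form $\tilde\bfx+\bfX\bfalpha$, with one parameter per zero pivot, provided that $\bfb$ may be corrected at the zero pivots.

Their proof is the only one known to us. It follows the parameters through the backward recurrence and assembles the solvability conditions into an auxiliary linear system. When that system is singular, it is solved by least squares, and its residual is traced back through both recurrences to find the correction to $\bfb$. A further induction over the zero pivots leads to the statement about the null space of $\bfA$.

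None of these steps is needed. We show that \emph{every} value of $\bfalpha$ works, because the discarded $\nu$-component of $\bfy-\bfL^*\bfx$ is twice the residual $\bfA\bfx-\bfb$. The numbers, the factor, and the substitutions are those of \cite{EH}, and we rederive what we use of them. Two observations from \cite{EH} also lie behind the argument: that $\bfL^*\bfx$ respects their division convention, and that at a zero pivot $b_i$ enters the $\nu$-component of $y_i$ with coefficient $-2$. What we add is the identity \eq{key} and its use in both directions. One normalization in the printed theorem has to be read as a condition on $\mu$-components, as it is in the algorithms of \cite{EH}; section~\ref{sec:example} explains why.

\section{The hemiplex numbers}

The hemiplexes are the commutative real algebra with basis $1,\mu,\nu$, in which $1$ is the unit, $\mu^2=\nu^2=0$, and $\mu\nu=-\frac12$. Conjugation changes the signs of $\mu$ and $\nu$. A number $z=m\mu+n\nu$ with $m,n\in\Real$ is \emph{pure-hemi}, and we write $z_\mu=m$ and $z_\nu=n$. The same notation applies entrywise to vectors and matrices. The product of two pure-hemi numbers is real:
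\begin{equation}
\label{eq:product}
(m\mu+n\nu)(m'\mu+n'\nu)=-\tfrac12(mn'+nm').
\end{equation}
The conjugate transpose of a pure-hemi matrix $\bfL$ is $\bfL^*=-\bfL^T$. Multiplication is not associative, but it is bilinear over $\Real$, so
\begin{equation}
\label{eq:regroup}
\bfL(\bfL^*\bfx)=(\bfL\bfL^*)\bfx\qquad\text{for real }\bfx.
\end{equation}

\section{An example}
\label{sec:example}

Consider the following factorization from \cite{EH}, in which both pivots are zero:
\begin{equation}
\bfA=\begin{bmatrix}0&1\\1&0\end{bmatrix}=\bfL\bfL^*,\qquad
\bfL=\begin{bmatrix}\mu&0\\2\nu&\mu\end{bmatrix}.
\end{equation}
The pure-hemi solutions of $\bfL\bfy=\bfb$ are
\begin{equation}
\bfy=-2\nu\,\bfb+\bfY\bfalpha,\qquad
\bfY=\begin{bmatrix}\mu&0\\-2\nu&\mu\end{bmatrix},\qquad \bfalpha\in\Real^2.
\end{equation}
Matching the $\mu$-components of $\bfL^*\bfx$ and $\bfy$ gives $\bfx=-\bfalpha$, and what is left over is
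\begin{equation}
\bfy-\bfL^*\bfx=2\nu\begin{bmatrix}x_2-b_1\\x_1-b_2\end{bmatrix}=2\nu\,(\bfA\bfx-\bfb).
\end{equation}
We will see that the last expression is valid in general.

In \cite[Theorem~5.1]{EH}, the matrix $\bfY$ satisfies $\bfL\bfY=0$, and its rows at the zero pivots $i_1,i_2,\ldots$ are normalized by $Y_{i_pq}=\delta_{pq}\mu$. Taken literally, this would require $\bfY=\mu\bfI$ in the example, and $\bfL(\mu\bfI)\ne0$. The condition that is used in \cite[Algorithm~5.2 and Corollary~5.2]{EH} is $(Y_{i_pq})_\mu=\delta_{pq}$, and we state the theorem in that form.

\section{Solving equations with the hemiplex factor}

Throughout, $\bfA$ is any real symmetric $K\times K$ matrix. The first two subsections construct the objects that appear in the theorem, and the third proves it.

\subsection{Constructing the factor}
\label{sec:factor}

Let $d=\sgn A_{11}\in\{0,\pm1\}$. Let $m=\sqrt{|A_{11}|}$ if $d\ne0$, and $m=1$ if $d=0$. Define a column $\bfell$ by
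\begin{equation}
\ell_1=m(\mu+d\nu),\qquad
\ell_i=\frac{2A_{i1}}{m(1+d^2)}\,(d\mu+\nu)\quad(i>1).
\end{equation}
By \eq{product}, $\bfell\bfell^*$ is real and symmetric, and $\ell_i\bar\ell_1=A_{i1}$ for all $i\ge1$. So $\bfA-\bfell\bfell^*$ is a real symmetric matrix with zero first row and column, and the step can be repeated on its trailing block. After $K$ steps we have $\bfA=\bfL\bfL^*$, with $\bfL$ lower triangular and pure-hemi. No interchanges are made. If $A_{ij}=0$ for $|i-j|>w$, then $\ell_i=0$ for $i>w+1$, so every update, and $\bfL$ itself, stays inside the band.

Write $d_j$ and $m_j$ for the values used at step $j$, and put $\theta_j=d_j\mu+\nu$. The set of zero pivots is $S=\{j:d_j=0\}$. A vector is \emph{supported on $S$} if its other entries vanish, and a subscript $S$ selects the rows in $S$. The columns of $\bfL$ are of two kinds:
\begin{enumerate}
\item[(a)] If $j\notin S$, every entry of column $j$ is a real multiple of $\theta_j$. This includes the diagonal entry, since $\mu+d_j\nu=d_j\theta_j$.
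\item[(b)] If $j\in S$, then $L_{jj}=\mu$, and the other entries of column $j$ are real multiples of $\nu$.
\end{enumerate}

\subsection{The two substitutions}
\label{sec:substitution}

Call a pure-hemi vector $\bfy$ \emph{admissible} if $y_i$ is a real multiple of $\theta_i$, or equivalently of $L_{ii}$, for each $i\notin S$. This is the convention called symmetric division in \cite{EH}.

Fix $\bfb\in\Real^K$ and a real vector $\bfalpha$ indexed by $S$. The admissible vectors with $(\bfy_S)_\mu=\bfalpha$ are those with $y_i=t_i\theta_i$ for $i\notin S$ and $y_i=\alpha_i\mu+t_i\theta_i$ for $i\in S$, where the $t_i$ are real. In these unknowns, $\bfL\bfy=\bfb$ is a real lower triangular system with diagonal $L_{ii}\theta_i=-m_i(1+d_i^2)/2\ne0$. Forward-substitution therefore gives a unique solution, which is linear in $(\bfb,\bfalpha)$. Thus
\begin{equation}
\label{eq:forward}
\{\bfy\text{ admissible}:\bfL\bfy=\bfb\}=\{\tilde\bfy+\bfY\bfalpha:\bfalpha\in\Real^{|S|}\},
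\end{equation}
where $\tilde\bfy$ and the columns of $\bfY$ are the unique admissible vectors with
\begin{equation}
\label{eq:Y}
\bfL\tilde\bfy=\bfb,\quad(\tilde\bfy_S)_\mu=0;\qquad
\bfL\bfY=0,\quad(\bfY_S)_\mu=\bfI.
\end{equation}

Backward-substitution uses only $(\bfL^*)_\mu$, a real upper triangular matrix with diagonal $-m_i\ne0$. It gives the unique real $\tilde\bfx$ and $\bfX$ with
\begin{equation}
\label{eq:X}
(\bfL^*)_\mu\,\tilde\bfx=\tilde\bfy_\mu,\qquad(\bfL^*)_\mu\,\bfX=\bfY_\mu.
\end{equation}
By uniqueness, $\tilde\bfy$, $\bfY$, $\tilde\bfx$, and $\bfX$ are the arrays computed by \cite[Algorithms~5.1--5.3]{EH}.

\subsection{The residual at the zero pivots}

\begin{theorem}
\label{thm:main}
Let $\bfA$ be real symmetric, let $\bfL$ and $S$ be as in section~\ref{sec:factor}, and let $\bfb\in\Real^K$. Define $\tilde\bfx$ and $\bfX$ by Eqs.~\eqref{eq:Y} and \eqref{eq:X}. A real vector $\bfx$ satisfies $\bfA\bfx=\bfb+\Delta\bfb$ for some $\Delta\bfb$ supported on $S$ if and only if $\bfx=\tilde\bfx+\bfX\bfalpha$ for some $\bfalpha\in\Real^{|S|}$.
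\end{theorem}

\begin{proof}
By (a), $\bfL^*\bfx$ is admissible for every real $\bfx$. By (b), multiplying column $j\in S$ of $\bfL$ by $2\nu$ gives minus the $j$th unit vector. With \eq{regroup}, this yields
\begin{equation}
\label{eq:key}
\bfL\,(\bfL^*\bfx+2\nu\,\Delta\bfb)=\bfA\bfx-\Delta\bfb
\qquad\text{for real $\bfx$ and real $\Delta\bfb$ supported on $S$.}
\end{equation}

Suppose that $\bfA\bfx=\bfb+\Delta\bfb$ with $\Delta\bfb$ supported on $S$. Then $\bfL^*\bfx+2\nu\,\Delta\bfb$ is an admissible solution of $\bfL\bfy=\bfb$, so by \eq{forward} it equals some $\tilde\bfy+\bfY\bfalpha$. Taking $\mu$-components and using \eq{X} gives $\bfx=\tilde\bfx+\bfX\bfalpha$.

Conversely, let $\bfx=\tilde\bfx+\bfX\bfalpha$ and $\bfy=\tilde\bfy+\bfY\bfalpha$. Then $\bfy-\bfL^*\bfx$ is admissible, and its $\mu$-component is zero by \eq{X}. Since $(\theta_i)_\mu\ne0$ for $i\notin S$, this vector equals $2\nu\,\Delta\bfb$ for a real $\Delta\bfb$ supported on $S$. Now \eq{key} reads $\bfb=\bfA\bfx-\Delta\bfb$.
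\end{proof}

This contains \cite[Theorem~5.1]{EH}. The ``if'' direction shows that some correction supported on $S$ makes the system solvable. The ``only if'' direction shows that every solution of every such corrected system has the stated form, including the case $\Delta\bfb=0$.

For $i\in S$, property (b) gives $((\bfL^*\bfx)_i)_\mu=-x_i$. Hence $\bfx=\tilde\bfx+\bfX\bfalpha$ has
\begin{equation}
\label{eq:alpha}
\bfx_S=-\bfalpha,
\end{equation}
as was noted in \cite{EH}. The three corollaries in that paper need no further induction.

\begin{corollary}[{\cite[Corollaries~5.2--5.4]{EH}}]
\label{cor:null}
The matrices $\bfX$ and $\bfY_\mu$ have rank $|S|$. The columns of $\bfY$ span the admissible null vectors of $\bfL$, and the column space of $\bfX$ contains the null space of $\bfA$.
\end{corollary}

\begin{proof}
We have $\bfX_S=-\bfI$ and $(\bfY_S)_\mu=\bfI$. For the other two claims, put $\bfb=0$ in \eq{forward} and in Theorem~\ref{thm:main}.
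\end{proof}

The theorem also tells us how to choose $\bfalpha$. Let $N$ be the set of indexes outside $S$, with the usual conventions for empty blocks.

\begin{corollary}
\label{cor:schur}
The submatrix $\bfA_{NN}$ is invertible. Let $\bfSigma=\bfA_{SS}-\bfA_{SN}\bfA_{NN}^{-1}\bfA_{NS}$ be its Schur complement. The correction belonging to $\bfx=\tilde\bfx+\bfX\bfalpha$ is given by
\begin{equation}
\label{eq:schur}
(\Delta\bfb)_S=\bfA_{SN}\bfA_{NN}^{-1}\bfb_N-\bfb_S-\bfSigma\bfalpha,
\end{equation}
and $\bfX$ maps the null space of $\bfSigma$ bijectively onto that of $\bfA$.
\end{corollary}

\begin{proof}
Suppose that $\bfA_{NN}\bfx_N=0$, and set $\bfx_S=0$. Then $\bfA\bfx$ is supported on $S$, so the theorem with $\bfb=0$ gives $\bfx=\bfX\bfalpha$. By \eq{alpha}, $\bfalpha=0$, and so $\bfx=0$. This proves invertibility.

For general $\bfb$ and $\bfx=\tilde\bfx+\bfX\bfalpha$, the theorem and \eq{alpha} give $\bfA_{NN}\bfx_N=\bfb_N+\bfA_{NS}\bfalpha$. Substituting into $(\bfA\bfx-\bfb)_S$ gives \eq{schur}. The last claim follows from \eq{schur} with $\bfb=0$ and Corollary~\ref{cor:null}.
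\end{proof}

\section{Discussion}

The auxiliary system $\bfH\bfalpha=-(\tilde\bfh_S)_\nu$ of \cite[Eq.~(5.23)]{EH} played no part in the proof, but it is now easy to identify. By its definition, $\bfH\bfalpha+(\tilde\bfh_S)_\nu$ lists the $\nu$-components of $\bfy-\bfL^*\bfx$ on $S$. We found these to be $2(\Delta\bfb)_S$, so \eq{schur} gives $\bfH=-2\bfSigma$. The least-squares choice of $\bfalpha$ made in \cite{EH} therefore gives the correction of smallest Euclidean norm among those supported on $S$ that make the system solvable. That correction is zero exactly when $\bfA\bfx=\bfb$ is consistent.

Reduction to a Schur complement on the troublesome pivots is a standard idea. Suzuki and Roux \cite{SR}, for instance, collect suspected zero pivots into such a matrix and detect the kernel there. Corollary~\ref{cor:schur} shows that the hemiplex substitutions arrive at the reduced system one would obtain by postponing the pivots in $S$, and that they do so without moving a row or column.

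We have made no claim about rounding errors. Edelman and Holy ask for a substitution method that allows intermediate values $0<|d_j|<1$, with a view to better behavior at small pivots. Such a column is in general of neither kind (a) nor kind (b), so Theorem~\ref{thm:main}, like their theorem, does not cover it.

\end{document}
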